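# Trajectory Tracking up to a Time Offset by a Passive Mechanism, for Unknown Fully Actuated Conservative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based tracking controllers turn the reference into a free motion of a larger mechanical system. They compute the necessary shaping from a model, and they replace the energy lost in their dampers from a power supply. This paper shows that a fully actuated conservative system needs neither. For any smooth periodic reference on an $n$-manifold, we construct a mechanism from a cam linkage, a centrifugal governor, linear springs and dashpots, and at most $n+2$ ideal elastic cones. Started near a prescribed spinning state, it drives the position and velocity errors to zero, up to a small constant time offset, and dissipates only finite energy. The design uses nothing about the system except bounds on its inertia and potential, which fix two scalar sizes. The result is semi-global on $\mathbb R^n$ and holds within the injectivity radius on a manifold. A second mechanism, with a configuration-dependent damper and one mass per unknown parameter (countably many are allowed), does the same for bounded non-periodic references with bounded derivatives.

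## 1 Introduction

A fully actuated conservative mechanical system, called the *plant* below, obeys

$$
M(q)\ddot q+C(q,\dot q)\dot q+\frac{\partial U}{\partial q}(q)=\tau+d, \tag{1}
$$

with inertia $M>0$, Coriolis matrix $C$, potential $U$, control force $\tau$ and disturbance $d$. The usual way to make it follow a reference $q_r(t)$ is to measure the state, compute a force, and deliver that force through powered actuators.

Mahony [1] proposed a physical alternative. The reference is represented by a mechanical system with one coordinate. The work needed to follow it is stored in a *reference potential*, and the plant is coupled to the reference system by springs and a damper. The aim is $q(t)\to q_r(t-t_0)$ for some constant $t_0$. Uncertain models, such as a manipulator carrying a poorly known load, are a principal motivation. Three difficulties remain in that proposal.

1. The reference potential and the steering force are computed from $M$ and $U$. If the model is wrong, the reference is in general no longer a free motion.
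2. An active pump must restore the energy removed by the damper, because only one energy level gives the correct speed.
3. The reference may never stop, and convergence of the tracking error is argued but not proved.

This paper resolves all three, with a different design. The controller is a *mechanism*: a time-invariant mechanical system with inertia, potential energy bounded below, and viscous damping. It is spun up once and receives no further energy.

The main result is Theorem 6.2. Fix a periodic reference, bounds on the unknown $M$ and $U$, and a compact set of initial states whose positions lie within the injectivity radius along the reference. Then one mechanism makes every such plant track the reference asymptotically, up to a constant offset that can be made as small as desired. Disturbances of bounded $L^1\cap L^2$ norm are allowed. A second mechanism does the same for any bounded reference with bounded derivatives, and for all such plants in a ball of a Hilbert space of models. That space can be chosen to contain every smooth plant.

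The obstacle is that an unknown plant demands an unknown, fluctuating power forever. Stiff springs and a heavy flywheel make the resulting errors small, but any persistent motion in a damper eventually empties the flywheel. Even a rigid cam leaves the timing wrong. The mechanism must find, without being told, a motion in which every damper is at rest and the speed is exactly right.

The first ingredient is a *memory* that acquires the reference potential from the plant. For a periodic reference, an elastic cone can exert any periodic force of zero mean while its base moves uniformly. Along the path, the required force has zero mean because the plant is conservative. Across the path it generally does not, since gravity must be supported. A half twist in the linkage turns that load into an alternating one. For a general reference, the memory stores an estimate of the reference potential, half as potential energy and half as inertia. With this split, motion along the reference exerts no force on either the estimate or the clock.

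The second ingredient is a governor whose steady speed is independent of its energy. It replaces the pump. A corrected phase of this governor drifts only at second order in the errors, so square-integrable errors give a finite time offset.

The results concern ideal components: the mechanism's own parameters are exact, and its only losses are in the stated dampers. No convergence rate is claimed. If the plant loses energy to friction at a positive mean rate, no passive controller can track forever. For viscous friction and periodic references, Corollary 6.4 shows that one scalar pump restores tracking.

## 2 Literature Review

Regulation by springs and dampers goes back to Takegaki and Arimoto [2]. Ortega, Loría, Kelly and Praly [3] developed controllers that are themselves Euler–Lagrange systems, again for set points. For moving tasks, Li and Horowitz [4] store energy in a virtual flywheel, and Duindam and Stramigioli [5] use power-continuous control to approach a curve. Li [6] gave an adaptive version of [4] for unknown inertial parameters. In these schemes the limiting speed depends on the available energy. More recent work shapes potentials so that prescribed oscillations become natural motions [7, 8], using a model and active energy regulation.

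An energy tank [9] makes any control law formally passive for as long as its budget lasts. If passivity as an inequality were the only aim, one could put a tank around an adaptive controller. The tank does not remove the measurement, computation or clock, and its interconnection is modulated by the computed force. Here the entire controller is required to be a mechanical system.

Active controllers for unknown plants are well established. Adaptive control of manipulators was developed by Slotine and Li [10], with regressors evaluated on the reference by Sadegh and Horowitz [11]. For parameters in a Hilbert space, see Boffi, Tu and Slotine [12] and the work of Kurdila and Lei cited there. The Lyapunov function for our second mechanism comes from this line. Repetitive control [13] handles periodic references with a delay line, and has passivity-based and oscillator-bank forms [14–16]. There the reference comes from an external clock, and passivity refers to error signals, not to the physical power port of the plant. Our cones are internal models in this sense. Proposition 3.1 is an instance of the known limitation of finite-dimensional internal models [17].

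The components are classical: tuned absorbers and the Lanchester damper [18], the complete harmonic series of a cone [19], and isochronous governors [20]. The phase identity (7) is in the spirit of Airy's analysis of escapements [21]. We know of no earlier passive mechanism that achieves asymptotically exact timed motion of an unknown nonlinear plant.

## 3 Problem formulation

Let $Q$ be an $n$-manifold with a complete Riemannian metric. This metric is chosen by the designer and is unrelated to the inertia. A plant is a smooth pair $p=(M,U)$ with $M>0$. Its energy is $H=\frac12\dot q^\top M\dot q+U$.

A *reference* is a smooth curve $q_r:\mathbb R\to Q$ with relatively compact image and bounded covariant derivatives of every order. It may stop, reverse or cross itself. If it is periodic, the unit of time is chosen so that $\pi$ is a period. A solution *tracks with offset* $t_0$ if the distance in $TQ$ between $(q,\dot q)(t)$ and $(q_r,q_r')(t-t_0)$ tends to zero.

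Fix $0<R_0<R_1$, with $R_1$ less than the infimum of the injectivity radius along $q_r$. Let $K$ be the compact set of points within distance $R_1$ of the closure of the reference. Fix $B\ge1$. The data are *admissible* if:

- on $K$, one has $M\ge 1/B$, and the $C^2$ norms of $M$ and $U$ are at most $B$;
- $\operatorname{dist}(q(0),q_r(0))\le R_0$ and $|\dot q(0)|\le B$;
- $d(t,q)$ is smooth in $q$ and piecewise smooth in $t$, and $\bar d(t)=\sup_q|d(t,q)|$ satisfies $\int_0^\infty(\bar d+\bar d^2)\,dt\le B$.

Every smooth plant satisfies the first condition for some $B$. On $\mathbb R^n$, the radius $R_0$ is arbitrary. On $\mathbf{SE}(3)$, take a product metric with a large weight on rotations. This admits any compact set of initial poses whose attitudes are not a half turn from that of $q_r(0)$.

A *mechanism* adds configuration variables, a kinetic energy, a potential energy and a Rayleigh function $\mathcal R$ to the plant. These may involve $q$ but not time. The kinetic energy and $\mathcal R$ are nonnegative quadratic forms in the velocities, and the potential is bounded below. Lagrange's equations give

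$$
\frac{d}{dt}(H+E_{\rm m})=\langle d\,|\,\dot q\rangle-2\mathcal R, \tag{2}
$$

where the energy $E_{\rm m}$ of the mechanism is bounded below. A mechanism is therefore passive at its physical port, in every state. The problem is to find one mechanism that achieves tracking for all admissible data.

Elastic bodies, or infinitely many masses, are allowed. The following proposition explains why. It also covers controllers with uniformly rotating angles, after $t$ is subtracted from those angles.

**Proposition 3.1.** *Let $q_r$ be periodic and nonconstant, let $(M,U)$ be a plant, and let $d=0$. Consider a controller*

$$
\dot\eta=\alpha(t,\eta,q,\dot q),\qquad \tau=\beta(t,\eta,q,\dot q),\qquad \eta\in\mathbb R^\ell,
$$

*where $\alpha,\beta$ are continuous, and are bounded and Lipschitz on compact sets of states, uniformly in $t$. There are smooth potentials $U_1,\dots,U_{\ell+2}$ such that, for almost every $\lambda\in\mathbb R^{\ell+2}$, no closed-loop solution for the plant $(M,U+\sum\lambda_iU_i)$ both has bounded $\eta$ and tracks with some offset.*

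*Proof.* Choose the $U_i$ with disjoint compact supports and with $dU_i\neq0$ somewhere on the reference. Along a tracking solution, consider

$$
\int_{j\pi}^{(j+1)\pi}\langle\tau\,|\operatorname{grad}U_i(q)\rangle\,dt .
$$

By (1) and integration by parts, this depends only on $(q,\dot q)$. As $j\to\infty$, it therefore tends to its value on the reference,

$$
I_i(\lambda)=I_i(0)+\lambda_i\int_0^\pi|\operatorname{grad}U_i(q_r)|^2dt .
$$

The map $I$ is an affine isomorphism.

Fix an integer $R$ and cut off $\alpha,\beta$ outside $|\eta|\le R$. Let $\Phi_j(\eta_0,t_0)$ be the vector of the same integrals when the controller starts at $\eta_0$ at time $j\pi$ and is fed the exact signal $q_r(t-t_0)$. On $\{|\eta_0|\le R\}\times[0,\pi]$, these maps are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a Lipschitz map $\Phi$.

For a tracking solution with $|\eta|\le R$, Gronwall's inequality gives $\Phi_j(\eta(j\pi),t_0)\to I(\lambda)$, with $t_0$ taken modulo $\pi$. Hence $I(\lambda)$ lies in the image of $\Phi$, which is a null set in $\mathbb R^{\ell+2}$. Take the union over $R$. ∎

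From now on, $\|\cdot\|$ is the $L^2$ norm in time on the interval considered. The letter $L$, and the constants in $O(\cdot)$, may change from line to line. They depend only on the reference, the linkage, $R_0,R_1,B$ and, where it occurs, the model space. They do not depend on the time interval or on the parameters $k,\mu,\delta$ introduced below.

## 4 Reference trajectory

This section turns the reference into uniform motion along a straight line. Introduce a cam with angle $s\in\mathbb R$ and unit inertia. Let $X(s):\mathbb R^n\to T_{q_r(s)}Q$ be an orthonormal frame with bounded covariant derivatives, for example a parallel frame. Put

$$
\Psi(\xi,s)=\exp_{q_r(s)}\big(X(s)\xi\big).
$$

The *linkage* is a smooth map $\xi(q,s)$ on $Q\times\mathbb R$ that inverts $\Psi(\cdot,s)$ near the closed ball of radius $R_1$ about $q_r(s)$. It is extended elsewhere by a cutoff. On $\mathbb R^n$ one can simply take $\xi=X(s)^\top(q-q_r(s))$. All other components are attached to the plant and cam through the point

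$$
w=(\xi(q,s),s)\in\mathbb R^{n+1}.
$$

Let $\mathbf e$ be the last unit vector. The desired motion is $w=(t-t_0)\mathbf e$.

In the *tube* $\operatorname{dist}(q,q_r(s))\le R_1$, the components of $w$ are coordinates. If a force $f$ acts at $w$, the plant and cam obey

$$
G(w)\ddot w+\Gamma(w,\dot w)\dot w+\nabla\bar U(w)=f+O(\bar d), \tag{3}
$$

where $G=d\Psi^\top M\,d\Psi+\mathbf e\mathbf e^\top$ and $\bar U=U\circ\Psi$. The Coriolis matrix $\Gamma$ is formed from the Christoffel symbols. It is linear in $\dot w$ and satisfies $\dot G=\Gamma+\Gamma^\top$. By compactness and admissibility, $G\ge1/L$, and the $C^2$ norms of $G$ and $\bar U$ on the tube are at most $L$.

The force needed for the desired motion is

$$
f_r(s)=\Gamma(s\mathbf e,\mathbf e)\mathbf e+\nabla\bar U(s\mathbf e),\qquad |f_r|+|f_r'|\le L .
$$

Its last component is

$$
\mathbf e\cdot f_r(s)=-W_r'(s),\qquad W_r(s)=-H(q_r(s),q_r'(s)). \tag{4}
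$$

Here $W_r$ is Mahony's reference potential. Both $f_r$ and $W_r$ are unknown to the designer.

**Lemma 4.1 (half twist).** *Let $q_r$ have period $\pi$. After adding at most one free unit mass to the mechanism, the frame can be chosen so that, for every plant, $f_r$ has period $2\pi$ and zero mean.*

*Proof.* A parallel frame satisfies $X_0(s+\pi)=X_0(s)A$ for a constant orthogonal matrix $A$. If $\det(-A)=-1$, replace $Q$ by $Q\times\mathbb R$, with a unit mass and zero reference in the new factor, and replace $n$ by $n+1$. This changes $A$ to $\operatorname{diag}(A,1)$, so we may assume $\det(-A)=1$.

Choose a skew matrix $\Omega$ with $e^{\pi\Omega}=-A^{-1}$, and set $X(s)=X_0(s)e^{s\Omega}$. Then $X(s+\pi)=-X(s)$.

The first $n$ components of $f_r$ are $X(s)^\top\tau_r(s)$, where $\tau_r$ is the $\pi$-periodic force that produces $q_r$ in (1). They therefore change sign after $\pi$. By (4), the last component is the derivative of a periodic function. ∎

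## 5 Shaping, Interconnection and Synchronisation

The mechanism has three further parts: a governor, a spring and dashpot joining it to $w$, and a memory. Their sizes are set by two numbers $\mu,k\ge1$. This section shows that the plant synchronises with the governor as long as the governor runs nearly steadily. Section 6 shows that it does.

**Governor.** A shaft with angle $\theta$ carries a mass on a radial spring, at radius $r$. A free wheel with angle $\chi$ is coupled to the shaft by a dashpot. The Lagrangian and Rayleigh function are

$$
\tfrac\mu2\big[\dot r^2+(1+r^2)\dot\theta^2+\dot\chi^2-r^2\big],\qquad \tfrac\mu2(\dot\theta-\dot\chi)^2. \tag{5}
$$

Rotation at unit speed is a free motion at every constant radius.

Let $g$ be the torque exerted on the shaft by everything else. For $r>0$, put

$$
\gamma=(\rho,\sigma,\nu)=(\dot r/r,\ \dot\theta-1,\ \dot\chi-1).
$$

Lagrange's equations become

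$$
\dot\rho=2\sigma+\sigma^2-\rho^2,\qquad
(1+r^2)\dot\sigma=-2r^2\rho(1+\sigma)+\nu-\sigma+\frac g\mu,\qquad
\dot\nu=\sigma-\nu. \tag{6}
$$

Whatever the torque, the *corrected phase* $\psi=\theta-\rho/2$ satisfies

$$
\dot\psi=1+\tfrac12(\rho^2-\sigma^2). \tag{7}
$$

We measure the departure from steady running on $[0,T)$ by

$$
\mathcal N(T)=\sup|r-1|+\sup|\gamma|+\|\gamma\|+\|\dot\gamma\|.
$$

**Spring and dashpot.** Put

$$
y=w-\theta\mathbf e,\qquad v=\dot w-\mathbf e=\dot y+\sigma\mathbf e .
$$

Add the potential $\frac k2|y|^2$ and the Rayleigh function $\frac k2|\dot y|^2$. They exert the force $-k(y+\dot y)$ on $w$ and the torque $k\,\mathbf e\cdot(y+\dot y)$ on the shaft.

**Cone memory, for a periodic reference.** Use the frame of Lemma 4.1. To each component of $w$, attach the base of an elastic cone of length $\pi$ with unit wave speed and a free apex. The longitudinal displacements $u(x,t)\in\mathbb R^{n+1}$ have Lagrangian

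$$
\frac{k}{2\pi^2}\int_0^\pi x^2\big(|u_t|^2-|u_x|^2\big)dx,\qquad u(\pi,t)=w(t).
$$

Thus $x^2u_{tt}=(x^2u_x)_x$, and the force on $w$ is $kF$ with $F=-u_x(\pi,t)$.

The function $xu$ solves the ordinary wave equation. By Hardy's inequality, finite energy implies that $xu$ lies in $H^1$ and vanishes at $x=0$. Hence

$$
u(x,t)=\frac{\varphi(t+x)-\varphi(t-x)}{x},\qquad \varphi\in H^1_{\rm loc}, \tag{8}
$$

and the conditions at the base read

$$
\varphi(t+\pi)=\varphi(t-\pi)+\pi w(t),\qquad F(t)=\frac{w(t)}\pi-\dot w(t)-\frac2\pi\varphi'(t-\pi). \tag{9}
$$

The initial state determines $\varphi'$ on $[-\pi,\pi]$. On successive intervals of length $2\pi$, the closed loop is therefore an ordinary differential equation with a known $L^2$ forcing. Its solution is unique and continues while the finite-dimensional variables stay bounded. The energy and momentum identities used below follow by integration by parts for smooth $\varphi$, and in integrated form for all $\varphi$ by approximation in $H^1$.

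**Adaptive memory, for any reference.** Let $\mathcal H$ be a separable Hilbert space of pairs $(M,U)$ defined near $K$, with $M$ symmetric, whose norm dominates a multiple of the $C^4$ norm on $K$. For this memory, admissibility also requires $p\in\mathcal H$ and $|p|\le B$. A Sobolev space of high order contains every smooth plant. For a rigid robot with known kinematics, one can use the finite-dimensional space of inertial parameters.

Both $f_r$ and $W_r$ are linear in $p$. Write

$$
f_r(s)=Y(s)p,\qquad W_r(s)=\langle W(s),p\rangle .
$$

The maps $Y$ and $W$ are known, and are bounded with two bounded derivatives. Identity (4) gives

$$
Y(s)^\top\mathbf e=-W'(s). \tag{10}
$$

Introduce a coordinate $z\in\mathcal H$. Let $\operatorname{sat}z$ be $z$ times a smooth radial cutoff that equals one for $|z|\le k$ and zero for $|z|\ge2k$. The memory has Lagrangian

$$
\tfrac12|\dot z|^2+\Big\langle\operatorname{sat}z,\ Y(\theta)^\top y+\tfrac12W(\theta)(\dot\theta^2-1)\Big\rangle \tag{11}
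$$

and Rayleigh function $\frac12|\Lambda|^2$, where

$$
\Lambda=\dot z+Y(\theta)^\top(\dot y+2\dot\theta y).
$$

Note that $\Lambda$ is linear in the velocities. For $\mu\ge Lk$, the total kinetic energy is positive definite. The total potential of the mechanism is bounded below, because $\operatorname{sat}z$, $Y$ and $W$ are bounded. So this is a mechanism, with $\dim\mathcal H+4$ degrees of freedom, and its equations are Lipschitz on bounded sets.

While $|z|\le k$, the memory exerts the force $Y(z-\Lambda)$ on $w$, and

$$
\ddot z+\dot z=-Y^\top(\dot y+y)-2\sigma Y^\top y+W(\sigma+\tfrac12\sigma^2). \tag{12}
$$

Here $Y$ and $W$ are evaluated at $\theta$. By (10), the total torque on the governor is

$$
\begin{aligned}
g={}&k\,\mathbf e\cdot(y+\dot y)+\big\langle z,\ Y'^\top y-\tfrac12W'(\dot\theta^2-1)\big\rangle\\
&-\langle\dot z,W\rangle\dot\theta-\langle z,W\rangle\dot\sigma+(\mathbf e-2y)\cdot Y\Lambda .
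\end{aligned}\tag{13}
$$

This vanishes when $y\equiv0$, $\dot\theta\equiv1$ and $z$ is constant, whatever the value of $z$. That cancellation is the purpose of the $W$ term in (11).

**Starting the mechanism.** The nominal initial state is

$$
s=\theta=\chi=0,\qquad \dot s=\dot\theta=\dot\chi=1,\qquad r=1,\qquad \dot r=0,
$$

with any extra mass from Lemma 4.1 at rest at zero. The mechanism *starts within* $\delta$ if each of these quantities is within $\delta$ of its nominal value, and the memory satisfies, as appropriate,

$$
\int_0^\pi x^2\big(|u_t-\mathbf e|^2+|u_x|^2\big)dx\le\delta^2
\qquad\text{or}\qquad |z|+|\dot z|\le\delta .
$$

No information about $M$ or $U$ enters the initial state.

**Theorem 5.1.** *For either memory there is a constant $L_0$ such that the following holds for $k\ge L_0$. Consider a solution on $[0,T)$, $T\le\infty$, with admissible data. Suppose that the mechanism starts within $1/k$ and that $\mathcal N(T)\le1/k$. Then the solution stays in the tube, $|y|\le\frac12(R_0+R_1)$, and*

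$$
\|y\|+\|v\|\le L,\qquad \sup|v|\le L\sqrt k, \tag{14}
$$

$$
\|g\|+\sup_{t<T}\Big|\int_0^tg\dot\theta\Big|\le Lk. \tag{15}
$$

*The dampers outside the governor dissipate at most $Lk$. The energy of the cones, or the pair $(z,\dot z)$, is bounded, and $v$ is uniformly continuous.*

*Proof.* Norms are first taken on $[0,t]$ with $t<T$, where they are finite. The bounds obtained do not depend on $t$.

*Cone memory: the steady wave.* By Lemma 4.1, there is a $2\pi$-periodic function $\varphi_r$ with $\varphi_r'(s+\pi)=-\frac\pi2f_r(s)$. Put

$$
\zeta(x,s)=\frac{\varphi_r(s+x)-\varphi_r(s-x)}x .
$$

This solves the cone equation, with $\zeta(\pi,s)=0$ and $-\zeta_x(\pi,s)=f_r(s)$. The functions $x\zeta_s$, $x\zeta_x$, $x\zeta_{ss}$ and $x\zeta_{xs}$ are bounded by $L$, because $f_r$ and $f_r'$ are.

Compare the cones with this wave at the corrected phase:

$$
a=u_t-\mathbf e-\frac{\zeta_s(x,\psi)}k,\qquad b=u_x-\frac{\zeta_x(x,\psi)}k,\qquad S=\frac1{2\pi^2}\int_0^\pi x^2(|a|^2+|b|^2)\,dx .
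$$

Then

$$
a_t=x^{-2}(x^2b)_x-(\dot\psi-1)\frac{\zeta_{ss}}k,\qquad b_t=a_x-(\dot\psi-1)\frac{\zeta_{xs}}k .
$$

At $x=\pi$ one has $a=v$ and $b=f_r(\psi)/k-F$. With (7), this gives

$$
\dot S=-v\cdot\big(F-f_r(\psi)/k\big)+O\big(|\gamma|^2\sqrt S\big). \tag{16}
$$

Since $|w-\psi\mathbf e|\le|y|+|\gamma|$ and $\Gamma$ is linear in $\dot w$, equation (3) becomes

$$
G\dot v+\Gamma v=-k(y+\dot y)+kF-f_r(\psi)+\Delta,\qquad |\Delta|\le L(|y|+|v|+|\gamma|+\bar d). \tag{17}
$$

Define

$$
V=\frac1{2k}v^\top Gv+\frac12|y|^2+S .
$$

The initial conditions give $V(0)\le\frac12R_0^2+L/k$. Work on an initial interval on which $V\le\frac12R_1^2$. There the solution is in the tube and $|v|\le L\sqrt k$. From (16), (17) and $\dot y=v-\sigma\mathbf e$,

$$
\dot V\le-|v|^2+|\gamma|(|y|+|v|)+\frac Lk|v|\big(|y|+|v|+|\gamma|+\bar d\big)+L|\gamma|^2. \tag{18}
$$

*Cone memory: the position error.* Inequality (18) has no negative term in $y$. To bound $y$, use the momentum of the cones,

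$$
P=\frac1{\pi^2}\int_0^\pi x^2u_t\,dx=\frac1{\pi^2}\int_{-\pi}^{\pi}x\,\varphi'(t+x)\,dx,\qquad \dot P=-F .
$$

For $t\ge2\pi$, equation (9) and $\int_{-\pi}^\pi x\,dx=0$ give

$$
P(t)-P(t-2\pi)=\frac1\pi\int_{-\pi}^\pi x\,v(t+x-\pi)\,dx. \tag{19}
$$

By (17),

$$
\frac d{dt}\Big(\frac{Gv}k+P\Big)=-(y+\dot y)+\frac{\Delta+\Gamma^\top v-f_r(\psi)}k. \tag{20}
$$

Integrate (20) over $I=[t-2\pi,t]$, and use (19) together with the following three facts.

- One has $|\Gamma^\top v|/k\le L|v|$, since $|v|\le L\sqrt k$.
- One has $|\int_If_r(\psi)|\le L\int_I|\gamma|^2$, by (7) and the zero mean of $f_r$.
- One has $|2\pi y(t)-\int_Iy|\le2\pi\int_I|\dot y|\le2\pi\int_I(|v|+|\gamma|)$.

The result is

$$
|y(t)|\le L\int_I\Big(|v|+|\gamma|+\frac{|y|+\bar d}k\Big)+\frac Lk\big(|v(t)|+|v(t-2\pi)|\big).
$$

On $[0,2\pi]$ use $|y|\le R_1$. Take $L^2$ norms, apply Young's convolution inequality, and absorb $L\|y\|/k$. For large $k$,

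$$
\|y\|\le L(1+\|v\|). \tag{21}
$$

Now integrate (18), using (21) and $\|\gamma\|\le1/k$:

$$
V(t)+\|v\|^2\le\tfrac12R_0^2+\frac Lk(1+\|v\|^2).
$$

For large $k$ it follows that

$$
V(t)+\tfrac12\|v\|^2\le\tfrac12\Big(\frac{R_0+R_1}2\Big)^2 .
$$

So $V$ never reaches $\frac12R_1^2$, and these estimates hold throughout $[0,T)$. This proves (14) and the bound on $|y|$. It also shows that the cones have energy at most $Lk$, and that $g=k\,\mathbf e\cdot(y+\dot y)$ satisfies $\|g\|\le Lk$.

For uniform continuity, fix $t_1$ and subtract the constant $w(t_1)$ from $u$. This does not change $F$. At time $t_1$, integration by parts gives

$$
\int_0^\pi\big|\partial_x\big(x(u-w(t_1))\big)\big|^2dx=\int_0^\pi x^2|u_x|^2dx .
$$

Hence the $L^2$ norm of the corresponding $\varphi'$ on $[t_1-\pi,t_1+\pi]$ is bounded in terms of the cone energy. By (9), $F$ is bounded in $L^2([t_1,t_1+2\pi]\cap[0,T))$, uniformly in $t_1$. By (17), so is $\dot v$. Thus $v$ is uniformly continuous.

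*Adaptive memory.* Work on an initial interval on which $|y|\le R_1$ and $|z|\le k$. Define

$$
\tilde v=\dot y+y-\tfrac12\rho\,\mathbf e,\qquad \tilde z=z+\dot z-\tfrac12\rho W-p .
$$

The term $W\sigma$ in (12) is cancelled by the first equation of (6). With (10), this gives

$$
\dot{\tilde z}=-Y^\top\tilde v+O\big(|\gamma|(|\gamma|+|y|)\big). \tag{22}
$$

Write $\dot w=\tilde v+\bar v$, where $\bar v=(\dot\theta+\rho/2)\mathbf e-y$. The vector $\bar v$ is bounded, and

$$
G\dot{\bar v}+\Gamma(w,\dot w)\bar v+\nabla\bar U(w)=Y(\theta)p+O\big(|y|+|\tilde v|+|\gamma|+|\dot\gamma|\big).
$$

Also $\Lambda=O(|\dot z|+|y|+|\tilde v|+|\gamma|)$. Equation (3) therefore becomes

$$
G\dot{\tilde v}+\Gamma\tilde v=-k\tilde v+Y\tilde z+\Delta,\qquad
|\Delta|\le L\big(|y|+|\tilde v|+|\dot z|+k|\gamma|+|\dot\gamma|+\bar d\big). \tag{23}
$$

Both $y$ and $\dot z$ are outputs of stable filters:

$$
\dot y+y=\tilde v+\tfrac12\rho\,\mathbf e,\qquad \ddot z+\dot z=O(|\tilde v|+|\gamma|).
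$$

Consequently

$$
\sup|y|\le R_0+\frac Lk+\|\tilde v\|,\qquad
\|y\|+\sup|\dot z|+\|\dot z\|+\|\Delta\|\le L(1+\|\tilde v\|). \tag{24}
$$

Now let $V=\frac12\tilde v^\top G\tilde v+\frac12|\tilde z|^2$, so that $V(0)\le L$. By (22) and (23),

$$
\dot V\le-k|\tilde v|^2+|\tilde v||\Delta|+L\sqrt V\,|\gamma|(|\gamma|+|y|).
$$

Integrating and using (24) gives

$$
\sup V+k\|\tilde v\|^2\le L(1+\|\tilde v\|^2)+\frac Lk\sqrt{\sup V}\,(1+\|\tilde v\|).
$$

For large $k$, this implies $\sup V+k\|\tilde v\|^2\le L$. Then (24) and the definition of $\tilde z$ give

$$
|y|\le R_0+L/\sqrt k\le\tfrac12(R_0+R_1),\qquad |z|\le L<k .
$$

Neither provisional bound is reached, so the estimates hold throughout $[0,T)$.

Since $v=\tilde v-y+O(|\gamma|)$, inequality (14) follows. So does $\|\Lambda\|\le L$, and then (13) gives $\|g\|\le Lk$. In (3), every force other than the disturbance is bounded, so $v$ is uniformly continuous.

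*The work on the governor.* For either memory, let $E_0$ be the total energy minus the energy of the governor (5). The bounds above give $|E_0|\le Lk$. Subtracting the governor's energy balance from (2) gives

$$
\dot E_0=\langle d\,|\,\dot q\rangle-g\dot\theta-k|\dot y|^2-|\Lambda|^2, \tag{25}
$$

with $\Lambda=0$ for the cones. The integral of the last two terms is at most $Lk$ in size. The work of $d$ is at most $B\sup|\dot q|\le L\sqrt k$. This completes the proof of (15). ∎

## 6 Energy Regulation

The bounds (15) do not depend on the size $\mu$ of the governor. A large governor can therefore supply or absorb the energy of the whole transient by a small change of radius. Its steady speed is the same at the new radius, so that energy never has to be replaced.

Write $J=\mu[(1+r^2)\dot\theta+\dot\chi]$ for the angular momentum of the governor. It satisfies $\dot J=g$.

**Lemma 6.1.** *There are absolute constants $\delta_0>0$ and $c\ge1$ with the following property. Suppose that the governor starts within $\delta\le\delta_0$ and that $\|g\|\le\mu\delta$ on $[0,T)$. Suppose also that*

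$$
\sup_{t<T}\Big|\int_0^tg\dot\theta\Big|\le\mu\delta\qquad\text{or}\qquad\sup_{t<T}|J(t)-J(0)|\le\mu\delta .
$$

*Then $\mathcal N(T)\le c\delta$.*

*Proof.* Near $r=1$, $\gamma=0$, equations (6) read

$$
\dot\gamma=\begin{pmatrix}0&2&0\\-1&-\frac12&\frac12\\0&1&-1\end{pmatrix}\gamma+O\big((|r-1|+|\gamma|)|\gamma|\big)+O(|g|/\mu).
$$

The characteristic polynomial is $\lambda^3+\frac32\lambda^2+2\lambda+2$, which is Hurwitz because $\frac32\cdot2>2$. Hence there is an absolute $\delta_1>0$ such that, while $|r-1|+|\gamma|\le\delta_1$, a quadratic Lyapunov function gives $\sup|\gamma|+\|\gamma\|=O(\delta)$. The equation then gives $\|\dot\gamma\|=O(\delta)$.

The energy $E_g$ and the momentum $J$ of the governor satisfy

$$
E_g/\mu=1+r^2+O(|\gamma|),\qquad J/\mu=2+r^2+O(|\gamma|),\qquad \dot E_g=g\dot\theta-\mu(\sigma-\nu)^2 .
$$

Either hypothesis thus gives $|r-1|=O(\delta)$. If $\delta_0$ is small enough, $|r-1|+|\gamma|$ never reaches $\delta_1$. ∎

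**Theorem 6.2.** *Fix a reference and $R_0,R_1,B$ as in Section 3. Use either*

1. *the cone memory, if the reference is periodic; or*
2. *the adaptive memory, for any reference, with plants in the ball of radius $B$ in $\mathcal H$.*

*There is a constant $L_*$, independent of the plant, such that the following holds whenever*

$$
k\ge L_*,\qquad 0<\delta\le\frac1{L_*k},\qquad \mu\ge\frac{L_*k}\delta .
$$

*The controller is a passive mechanism. For all admissible plants, initial states and disturbances, and every start of the mechanism within $\delta$, the solution exists for all $t\ge0$ and tracks the reference with an offset $|t_0|\le L_*\delta$. The total energy dissipated is finite.*

**Remark 6.3.** For a nonconstant reference, the offset cannot vanish on an open set of closed-loop initial states, because the closed loop is time-invariant. The theorem makes it arbitrarily small.

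*Proof of Theorem 6.2.* Take $L_*$ at least as large as $L_0$, $2c$, $1/\delta_0$ and the constant in (15). Take it also large enough that the kinetic energy is positive when (11) is used. Passivity is then (2).

Initially $\mathcal N\le c\delta\le1/(2k)$. On any interval $[0,T)$ with $\mathcal N(T)\le1/k$, Theorem 5.1 bounds both $\|g\|$ and the work on the governor by $L_*k\le\mu\delta$. Lemma 6.1 then gives $\mathcal N(T)\le c\delta\le1/(2k)$. By continuity, $\mathcal N$ never reaches $1/k$. The resulting bounds exclude escape in finite time, so both results apply with $T=\infty$.

The functions $y$, $v$ and $\gamma$ are square integrable and uniformly continuous. They therefore tend to zero. By (7), $\psi(t)-t$ converges to a limit $-t_0$ with

$$
|t_0|\le|\psi(0)|+\tfrac12\|\gamma\|^2=O(\delta).
$$

Increase $L_*$ if necessary to cover this constant. Since $w=y+(\psi+\rho/2)\mathbf e$,

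$$
w(t)-(t-t_0)\mathbf e\to0,\qquad \dot w(t)\to\mathbf e .
$$

As $q=\Psi(w)$, this is tracking with offset $t_0$. The dissipated energy is at most $Lk+\mu\|\sigma-\nu\|^2<\infty$. ∎

The memory does acquire the reference potential. By (25), the change of $E_0$ over a window of any fixed length tends to zero. Tracking gives $H(t)+W_r(t-t_0)\to0$, and the energies of the cam, the spring and any extra mass converge. Over such windows, the increments of the energy in the memory therefore approach those of $W_r(t-t_0)$.

Now let the plant also feel an unknown viscous friction force $-D(q)\dot q$, with $D\ge0$ smooth. Along a periodic reference its mean loss rate is

$$
\bar f=\frac1\pi\int_0^\pi q_r'^\top D(q_r)\,q_r'\,ds .
$$

If $\bar f>0$, tracking requires unbounded work, so no passive controller achieves it. In this case a pump like Mahony's is needed, and a single scalar one suffices.

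**Corollary 6.4.** *In case 1 of Theorem 6.2, allow viscous friction with $\|D\|_{C^1(K)}\le B$, and apply the additional torque $J(0)-J(t)$ to the governor shaft. With a larger $L_*$, every solution still exists for all $t\ge0$ and tracks with some offset. The power delivered by the pump converges to $\bar f$.*

*Proof.* Include the friction in $f_r$. The proof of Lemma 4.1 shows that its mean is now $\bar f\mathbf e$. In the cone part of the proof of Theorem 5.1, replace $f_r$, $y$ and $\psi$ by

$$
f_r-\bar f\mathbf e,\qquad \hat y=y+\frac{\bar f}k\mathbf e,\qquad \psi-\frac{\bar f}k .
$$

Equations (16) and (17) keep their form, with the variation of the friction absorbed in $\Delta$. The bound on $V(0)$ is unchanged. Thus all the cone estimates hold for $\hat y$.

The spring and dashpot exert the torque $\hat g-\bar f$ on the shaft, where $\hat g=k\,\mathbf e\cdot(\hat y+\dot{\hat y})$ and $\|\hat g\|\le Lk$. Put $j=J(0)-J-\bar f$. The total torque is $g=\hat g+j$, and $\dot J=g$ gives

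$$
\frac{dj}{dt}+j=-\hat g,\qquad j(0)=-\bar f .
$$

Hence $\|g\|+\sup|J-J(0)|\le Lk$. The proof of Theorem 6.2 now applies with the second alternative of Lemma 6.1. Finally $j\to0$ and $\dot\theta\to1$, so the pump power $(j+\bar f)\dot\theta$ tends to $\bar f$. ∎

## 7 Graphical Representation

Figure 1 shows the power bonds of the cone mechanism. The reference enters only through the linkage. The only dissipative elements are the dashpot on $y$ and the dashpot in the governor.

```
 disturbance
      |
  PLANT (q) --- LINKAGE --- (w) --- SPRING and --- SHAFT (θ) --- RADIAL MASS
   unknown         |         |      DASHPOT (y)       |          and SPRING (r)
                CAM (s)    CONES                   DASHPOT
                                                      |
                                                  WHEEL (χ)
```

*Figure 1. Power bonds of the mechanism in case 1 of Theorem 6.2.*

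During the transient, the governor exchanges a bounded net amount of energy with the rest of the system through the spring and dashpot. In the limit that bond carries no force. Energy then passes back and forth between the plant and the cones without loss, while the governor turns freely and keeps time. In case 2, the cones are replaced by the coordinates $z$ and their damper, which are bonded to both $w$ and $\theta$.

## 8 Conclusion

Tracking up to a time offset can be achieved for a fully actuated conservative system by attaching another mechanical system, with no power supply and no model beyond bounds. The reference potential does not have to be computed: it builds up in the mechanism as the dampers come to rest. For periodic references, linear elements attached through a holonomic linkage and a governor suffice.

For non-periodic references, our damper acts on a combination of velocities that is in general not the derivative of a function of position. Whether ordinary dashpots suffice in that case is open, as is the extension to unknown underactuated plants.
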